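# The Optimal Queuing-Delay Exponent of Erasure-Coded Wireless Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chunk sent over a deep fade occupies its server for a long time and delays the requests behind it. This paper determines how rare such delays can be made in an erasure-coded wireless data center. Poisson requests are dispatched on arrival to nonpreemptive FIFO queues. Links have Rayleigh-type fading with integer diversity orders, fixed during each chunk. At every stable noncritical load, we show that any causal scheduler makes a fraction $\Omega(t^{-v})$ of the requests wait longer than $t$, where $v$ is the value of an explicit finite game. A scheduler that observes the channels and knows $t$ matches this bound up to a constant factor, or a polylogarithmic factor if some link has diversity one. For a single-antenna $(8,4)$ system in light traffic, $v=7$, whereas probabilistic scheduling is unstable. For $n$-fold replication in light traffic, $v$ is quadratic in $n$. Finally, a four-server example shows that knowledge of $t$ can be necessary.

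## I. Introduction

An $(n,k)$ erasure code lets a storage system serve a request from any $k$ of $n$ servers. Probabilistic scheduling [2] makes this choice with fixed probabilities, which turns each server into an M/G/1 queue. Thomdapu and Rajawat [1] brought this policy to wireless data centers, where a chunk's service time is its length divided by the Shannon rate of a fading link. They optimize the probabilities and transmit powers under constraints on queuing delay.

Service times in that model have power-law tails. With $d$ Rayleigh-faded antennas, a chunk takes longer than $t$ with probability of order $t^{-d}$. Delay exponents are known for several related systems with tail index $d$. If the heavy tail comes from the file size, the optimal exponent is $d-1$, and probabilistic scheduling attains it [3]. Joining the shortest of $n$ workloads gives $(n-\lfloor\rho\rfloor)(d-1)$ at noninteger load $\rho$ [4]. The closest work is by Raaijmakers, Borst and Boxma [5]. Under a load condition, they obtain $(n-k+1)d-1$ for fork-join service with independent replicas and cancellation. Both [4] and [5] analyze fixed policies. Tail-optimal policies for response time in the M/G/$n$ queue appeared recently [6], [7], but there a job has the same size at every server.

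We ask how far any scheduler can improve the queuing delay in the model of [1]. A scheduler that sees the channels can avoid a slow link unless many links fade together. When they do, it can choose which servers become blocked. It can also let one request wait in order to keep a server free. We show that, at stable noncritical loads and for a known deadline, these choices form a finite game whose value is the optimal exponent. This holds for arbitrary codes and placements. For replication in light traffic the exponent grows like $dn^2/2$, while those in [4], [5] are linear in $n$. Our results concern the scheduling problem of [1], and not its convergence theorem for general convex programs.

Charging each large jump its tail index minus one is an established idea [4], [8], [9]. The new elements are the scheduler's response to each jump, a converse covering all schedulers, and a potential function that turns the game into a matching policy.

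Sec. II describes the model. Sec. III gives the game, the algorithm and the guarantees. Sec. IV works through two examples, and Sec. V concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

There are $M$ servers and $N$ files. Requests for file $i$ form a Poisson process of rate $\lambda_i>0$. These processes are independent, and $\lambda=\sum_i\lambda_i$.

### A. Coding

File $i$ is stored with an $(n_i,k_i)$ MDS code on a set $S_i$ of $n_i$ servers. A request must be sent to a set $A\subseteq S_i$ of size $k_i$, which we call a *response*.

### B. Policy

Each request carries a vector $X=(X_j)_{j\in S_i}$ of positive service times. A *scheduler* chooses the response when the request arrives. It may use $X$, the whole past and private randomness, but not the future.

A *static rule* uses only $(i,X)$ and fresh randomness. Probabilistic scheduling is a static rule that ignores $X$.

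### C. Queuing Model

Each server works at unit rate in FIFO order, without preemption or cancellation. The system starts empty. As in [1],

$$X_j=\frac{L}{\omega_j\log(1+p_j\xi_{ij})},\tag{1}$$

where $L$ is the chunk length, $\omega_j$ the bandwidth, $p_j>0$ the power and $\xi_{ij}$ the channel gain. The vector $X$ is drawn independently for each request, with law $\mathbb P_i$ for file $i$.

Let $W_j$ be the workload of server $j$ just before an arrival. The *queuing delay* of the request is $\max_{j\in A}W_j$, and its *download time* is $\max_{j\in A}(W_j+X_j)$.

### D. Problem Formulation

A request is *$t$-late* if its queuing delay exceeds $t$. Let $N_t(\tau)$ count the $t$-late requests arriving in $[0,\tau]$, and set

$$\phi^-(t)=\liminf_{\tau\to\infty}\frac{\mathbb EN_t(\tau)}{\lambda\tau},\qquad \phi^+(t)=\limsup_{\tau\to\infty}\frac{\mathbb EN_t(\tau)}{\lambda\tau}.$$

We seek the smallest achievable late fraction for a large deadline $t$. The scheduler may depend on $t$. Implied constants may depend on the system, but never on $t$.

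## III. Fade-Aware Scheduling and Its Optimality

### A. Assumptions

**Assumption 1.** There are positive integers $d_{ij}$ and constants $c_0,C_0>0$ such that, for all $i$, all $T\subseteq S_i$ and all $x_j\ge1$,

$$c_0\prod_{j\in T}x_j^{-d_{ij}}\le \mathbb P_i(X_j>x_j\ \ \forall j\in T)\le C_0\prod_{j\in T}x_j^{-d_{ij}}.$$

This covers multi-antenna Rayleigh fading. Suppose that $\xi_{ij}$ is a path gain times an independent Gamma variable of shape $d_{ij}$, with the Gamma variables independent across links. The path gains may be correlated through the user's position, provided they are bounded away from zero. By (1), $X_j>x$ means that $\xi_{ij}$ is below a threshold of order $1/x$. Conditioning on the path gains gives both bounds.

For a set $B$ of servers, define

$$\rho(B)=\inf\ \max_j\sum_i\lambda_i\,\mathbb E_i\big[X_j\mathbf 1\{j\in A\}\big],\tag{2}$$

where the infimum is over static rules that never use $B$. If there is no such rule, $\rho(B)=\infty$. Call $B$ *tolerable* if $\rho(B)<1$ and *overloaded* if $\rho(B)>1$. Subsets of tolerable sets are tolerable.

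**Assumption 2.** The load is stable and noncritical: $\rho(\emptyset)<1$, and $\rho(B)\ne1$ for every $B$.

If all arrival rates are scaled by a common factor, noncriticality excludes only finitely many factors. *Light traffic* means that every finite $\rho(B)$ is below one.

### B. Proposed Algorithm

We first define the game. Think of $B$ as the blocked servers and of $T$ as the slow links of a new request. A pair $(i,T)$ with $T\subseteq S_i\setminus B$ is *forcing at $B$* if

$$|S_i\setminus(B\cup T)|<k_i.$$

Its *weight* is $d_i(T)=\sum_{j\in T}d_{ij}$. After a response $A$, the blocked set is $B_A=B\cup(A\cap T)$.

Set $V(B)=0$ for overloaded $B$. For tolerable $B$, set

$$V(B)=\min_{(i,T)\text{ forcing at }B}\Big\{d_i(T)-1+\max_A u(B,T,A)\Big\},\tag{3}$$

where

$$u(B,T,A)=\begin{cases}V(B_A)&\text{if }A\cap B=\emptyset,\\ 1&\text{if }A\cap B\ne\emptyset\text{ and }B_A\text{ is tolerable},\\ 0&\text{otherwise.}\end{cases}\tag{4}$$

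A response that avoids $B$ must meet $T$, so the recursion refers only to strictly larger sets. We write

$$v=V(\emptyset),\qquad \delta=\min\{d_i(T):(i,T)\text{ is forcing at }\emptyset\}.$$

To interpret (3), consider a window of length about $t$. The pair $(i,T)$ occurs in it with probability about $t^{1-d_i(T)}$. An overloaded set makes about $t$ requests late. Sending the new request to a blocked server makes only that request late, which saves a factor $t$ and explains the value $1$ in (4).

For each tolerable $B$, fix a static rule $R_B$ as in Lemma 1(b) of Appendix A. It avoids $B$ and keeps all loads below one.

> **Algorithm 1: Fade-aware scheduling with deadline $t$**
>
> Put $\theta=t/(2v)$. Maintain counters $H_j$ and $U_j$ with $H_j+U_j=W_j$. Service reduces $H_j$ while it is positive, and reduces $U_j$ otherwise. Let $B=\{j:H_j>0\}$.
>
> When file $i$ is requested, let $T=\{j\in S_i\setminus B:X_j>\theta\}$ and apply the first step that fits.
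>
> 1. If some $X_j>t^{2v+2}$, choose the $k_i$ fastest links in $S_i$.
> 2. If $B$ is overloaded, use $R_\emptyset$.
> 3. If $(i,T)$ is not forcing at $B$, use $R_B$.
> 4. Otherwise, choose a fixed maximizer $A$ of $u(B,T,A)$.
>
> For each chosen $j$, add $X_j$ to $H_j$ if $j\in B\cup T$, and to $U_j$ otherwise.

The counters are only bookkeeping. The actual service order remains FIFO.

### C. Performance Analysis

Let $\ell=1$ if all $d_{ij}\ge2$, and $\ell=\ln t$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C,t_0>0$ such that for all $t\ge t_0$:*

*(a) every scheduler has $\phi^-(t)\ge c\,t^{-v}$;*

*(b) Algorithm 1 with deadline $t$ has $\phi^+(t)\le C(\ell/t)^v$.*

For the converse, we follow an optimal sequence of fades, adapting it to the scheduler's responses. For the algorithm, an exponential potential controls the counters $U_j$. A second potential, with one term for each set of servers, controls the counters $H_j$. Appendix A proves the theorem and the following consequence.

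**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Theorem 1 holds for download time with $v$ replaced by $\min\{v,\delta\}$, when Algorithm 1 is run with deadline $t/2$.*

*(b) Some scheduler has finite long-run mean queuing delay if and only if $\delta\ge3$.*

With single antennas, finite mean delay therefore needs two parity chunks for every file.

The game has a closed form when the codes and diversity orders are all equal.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, all $d_{ij}=d$, and every file uses an $(n,k)$ code with $a=n-k\ge1$. Suppose also that, for some integer $r$, a set $B$ is tolerable exactly when $\max_i|B\cap S_i|<r$. Then $r\le a+1$ and*

$$v=\begin{cases}dr+\displaystyle\sum_{0\le l<r/k}\big(d(a-lk)-1\big)+\mathbf 1\{r>k\}&\text{if }r\le a,\\[3mm] d(a+1)+\displaystyle\sum_{0\le l<a/k}\big(d(a-lk)-1\big)&\text{if }r=a+1.\end{cases}$$

*The condition on tolerable sets holds for every placement in light traffic, with $r=a$ if $d=1$ and $r=a+1$ if $d\ge2$. It also holds when $M=n$ and each file's service times are exchangeable.*

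The proof is in Appendix B. For replication in light traffic, it gives $v=dn(n+1)/2-n+1$ when $d\ge2$. When $d=1$ and $n\ge3$, it gives $v=n(n-1)/2+1$.

For comparison, fix a static rule. Suppose that it sends chunks longer than $3t$ to server $j$ at rate $\Omega(t^{-b})$, where $b\ge1$. Such a chunk arrives in a window of length $t$ with probability $\Omega(t^{1-b})$. Every request sent to $j$ in the next window is then late, so $\phi^-(t)=\Omega(t^{1-b})$.

For any static rule we can take $b=\delta$, since every response to a forcing pair at $\emptyset$ uses a slow link. For probabilistic scheduling we can take $b=d_{ij}$ for any link in use. Table I compares these limits with the optimum.

**Table I. Queuing-delay exponents in light traffic, for $d=1$ / $d=2$**

| Code | Probabilistic scheduling (at most) | Any static rule (at most) | Optimum $v$ |
|---|---|---|---|
| $(5,4)$ | 0 / 1 | 1 / 3 | 1 / 5 |
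| $(8,4)$ | 0 / 1 | 4 / 9 | 7 / 17 |
| $(6,2)$ | 0 / 1 | 4 / 9 | 9 / 20 |
| $(5,1)$ | 0 / 1 | 4 / 9 | 11 / 26 |

## IV. Examples

The experiment in [1] has ten single-antenna servers, an $(8,4)$ code and Rayleigh fading. If $\xi_{ij}$ is the power gain, then $d=1$ and every link has infinite mean service time, so every probabilistic schedule is unstable. If $\xi_{ij}$ is instead the Rayleigh amplitude, then $d=2$ and the second moment is infinite. In either reading, unless the fading is truncated, no choice of powers and probabilities meets the mean-delay constraints of that experiment.

Observing the channels removes this obstacle. For $d=1$ we have $\delta=5$, so finite mean delay is achievable under Assumption 2. In light traffic $v=7$, whatever the placement. Induction in (3) shows that shrinking the family of tolerable sets cannot increase $V$. Also $v\ge\delta-1$. Hence $4\le v\le7$ for all powers and loads satisfying Assumption 2.

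The second example shows why the scheduler is allowed to know $t$. Take four servers in light traffic, with these files.

| File | Code | Servers | Diversity orders |
|---|---|---|---|
| 1 | $(2,1)$ | 1, 2 | 5, 2 |
| 2 | $(3,1)$ | 2, 3, 4 | 12, 2, 2 |
| 3 | $(3,2)$ | 1, 3, 4 | 2, 12, 12 |

**Proposition 1.** *This system has $v=11$. However, no single scheduler satisfies $\phi^+(t)=O(t^{-\beta})$ as $t\to\infty$ for any $\beta>10.5$.*

When server 2 is blocked, a request for file 2 may have to choose between waiting there and blocking another server for much longer. Short and long deadlines call for opposite decisions. Appendix C gives the proof.

## V. Conclusion and Future Scope

For a known deadline and a stable noncritical load, a finite game gives the optimal queuing-delay exponent under Assumption 1. This exponent can be far larger than that of any static rule. The exponent of download time is additionally capped by $\delta$, because each request must itself be transmitted.

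We have not determined the best exponent for a single scheduler serving all deadlines, or the exact logarithmic factor for links of diversity one. Critical loads are also open, and are delicate even for two servers [10]. Finally, the heavy tails come from the assumption of [1] that a channel stays fixed during a chunk. Faster fading would need a different analysis.

## Appendix A: Proof of Theorem 1

We begin with two lemmas on static rules and on the game. For a request for file $i$, let $Z_B$ be the $k_i$-th smallest service time on $S_i\setminus B$.

**Lemma 1.**

*(a) $\rho(B)<\infty$ if and only if every forcing pair at $B$ has weight at least $2$. In that case $\mathbb P_i(Z_B>x)=O(x^{-2})$.*

*(b) If $B$ is tolerable, there are a constant $s$ and a static rule $R_B$ that avoids $B$, has all loads below one, and selects only service times at most $\max\{s,Z_B\}$.*

*(c) Let $B$ be overloaded, with $|S_i\setminus B|\ge k_i$ for all $i$. There are a constant $s$ and a probability vector $w$ on the servers outside $B$ such that $\sum_i\lambda_i\mathbb E_i\mu_i(X)>1$, where*

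$$\mu_i(X)=\min_{A\subseteq S_i\setminus B,\ |A|=k_i}\ \sum_{j\in A}w_j\min\{X_j,s\}.$$

*Proof.* If $|S_i\setminus B|<k_i$ for some $i$, then $(i,\emptyset)$ is forcing and $\rho(B)=\infty$. Assume from now on that this does not occur.

The event $Z_B>x$ is the union, over forcing pairs $(i,T)$, of the events that all times in $T$ exceed $x$. Its probability is therefore of order $x^{-b}$, where $b$ is the least forcing weight for file $i$. Every rule avoiding $B$ selects a time of at least $Z_B$. Choosing the fastest links selects nothing larger. This proves (a).

Define $\rho_s(B)$ as in (2), with times truncated at $s$. We claim that $\rho_s(B)\to\rho(B)$ as $s\to\infty$. If some $\mathbb E_iZ_B$ is infinite, this follows from $\rho_s(B)\ge\lambda_i\mathbb E_i\min\{Z_B,s\}/M$.

Otherwise, take a rule with truncated loads at most $\rho_s(B)+1/s$. These loads are bounded in $s$. By Markov's inequality, the event $E_s$ that the rule selects a time above $s$ has probability $O(1/s)$. On $E_s$, switch to the fastest links outside $B$. The new rule has untruncated loads at most

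$$\rho_s(B)+1/s+\sum_i\lambda_i\mathbb E_i[Z_B;E_s]=\rho_s(B)+o(1).$$

Since $\rho_s(B)\le\rho(B)$, this proves the claim and (b).

For (c), choose $s$ with $\rho_s(B)>1$. The achievable truncated load vectors form a convex set disjoint from $\{y:y_j<\rho_s(B)\ \forall j\notin B\}$. Separation gives a probability vector $w$ with $w\cdot y\ge\rho_s(B)$ for every achievable $y$. Apply this to the rule attaining $\mu_i(X)$. ∎

**Lemma 2.** *$V\ge1$ on tolerable sets, and $B\subseteq F$ implies $V(F)\le V(B)$.*

*Proof.* The first statement follows from Lemma 1(a). For the second, use downward induction on $B$. We may assume that $F$, and hence $B$, is tolerable.

Let $(i,T)$ attain (3) at $B$. Then $(i,T\setminus F)$ is forcing at $F$ and has no larger weight. For each response, $F_A\supseteq B_A$. It suffices to show that $u(F,T\setminus F,A)\le u(B,T,A)$.

If $A$ avoids $F$, this is the induction hypothesis for $B_A$. Otherwise the left side is $0$ or $1$. If it is $1$, then $B_A$ is tolerable, so the right side is at least $1$. ∎

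The next lemma gives the converse.

**Lemma 3.** *For each $B$ there are $G_B\ge1$ and $c_B>0$ such that the following holds for all large $t$ and every scheduler. Suppose that, just after a stopping time $\sigma$, every server in $B$ has workload at least $(G_B+2)t$. Then the conditional expected number of $t$-late arrivals in $(\sigma,\sigma+G_Bt]$ is at least $c_Bt^{1-V(B)}$.*

*Proof.* Any request that uses $B$ in this window is late. By the strong Markov property, arrivals after $\sigma$ are independent of the past.

First let $B$ be overloaded. If some file has fewer than $k_i$ servers outside $B$, all its requests are late, and we are done. Otherwise take $s,w,\mu_i$ from Lemma 1(c), and write $\sum_i\lambda_i\mathbb E_i\mu_i=1+\eta$ with $\eta>0$.

Consider the last on-time request sent to server $j$ in the window. It finds a workload of at most $t$. The work sent to $j$ earlier in the window is therefore at most $(G_B+1)t$. So on-time requests send truncated work at most $(G_B+1)t+s$ to each server, and none to $B$. Weighting by $w$ shows that their values $\mu_i(X)$ sum to at most $(G_B+1)t+s$.

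Over all requests in the window, this sum has mean $(1+\eta)G_Bt$. Each late request contributes at most $s$. The expected number of late requests is thus at least $(\eta G_Bt-t-s)/s$. This is $\Omega(t)$ for $G_B=\max\{1,3/\eta\}$.

For tolerable $B$, use downward induction with $G_B=1+\max_{F\supsetneq B}G_F$. Let $(i,T)$ attain (3). With probability $\Omega(t^{1-d_i(T)})$, the interval $(\sigma,\sigma+t]$ contains a request for file $i$ with $X_j>(G_B+2)t$ for all $j\in T$. Let $A$ be the response to the first such request.

If $A$ meets $B$ and $B_A$ is tolerable, the request itself is late, and $u(B,T,A)=1$. In every other case $B_A\supsetneq B$ and $u(B,T,A)=V(B_A)$. All servers in $B_A$ then have workload at least $(G_{B_A}+2)t$, so the induction hypothesis applies within the original window.

Either way, the conditional expected number of late requests is $\Omega(t^{1-u(B,T,A)})$. Multiplying the two estimates and using (3) proves the lemma. ∎

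We turn to Algorithm 1. Let $\rho_0<1$ be the largest load of any rule $R_B$. The *drift* of a function of the counters is its expected rate of change. The potentials below are integrable over finite horizons, so Dynkin's formula applies.

**Lemma 4.** *Under Algorithm 1, the long-run fraction of arrivals that find a server $j\notin B$ with $U_j>t$ is $O(t^{-v})$.*

*Proof.* Fix a state with $j\notin B$. Let $Y\le\theta$ be the amount that the next request adds to $U_j$. Steps 1 and 4 have probability $O(t^{-2})$, by Assumption 1 and Lemma 1(a). In the other steps, $Y$ is at most the work assigned by $R_B$ or $R_\emptyset$, whose tail is $O(x^{-2})$. Hence

$$\sum_i\lambda_i\mathbb E_iY\le\rho_0+O(1/t),\qquad \sum_i\lambda_i\mathbb E_iY^2=O(\ln t).$$

Put $\gamma=(v\ln t)/t$ and $\rho_1=(1+\rho_0)/2$. Then $e^{\gamma Y}\le\sqrt t$. Using $e^y-1\le y+y^2e^y$, we obtain for large $t$

$$\sum_i\lambda_i\mathbb E_i[e^{\gamma Y}-1]\le\gamma\big(\rho_0+O(1/t)\big)+O(\gamma^2\sqrt t\ln t)\le\gamma\rho_1.$$

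The drift of $e^{\gamma U_j}$ is zero when $j\in B$. Otherwise it is at most $\gamma-\gamma(1-\rho_1)e^{\gamma U_j}$. The long-run expected time average of $e^{\gamma U_j}\mathbf 1\{j\notin B\}$ is therefore at most $1/(1-\rho_1)$. The claim follows because $e^{\gamma t}=t^v$ and Poisson arrivals see time averages. ∎

The last lemma is stated for a general function $J$, so that it also covers download time.

**Lemma 5.** *Let $J$ map sets of servers to $\{0,\dots,v\}$, be nonincreasing under inclusion, and vanish on overloaded sets. Suppose that every response chosen in step 4 satisfies*

$$J(B)\le d_i(T)-1+J(B_A).\tag{5}$$

*Mark each request handled by step 1 or step 2, and each request handled by step 4 with $d_i(T)\ge J(B)$. Then the long-run rate of marked requests is $O((\ell/t)^{J(\emptyset)})$.*

*Proof.* Let $\varepsilon=K\ell/t$, where the constant $K\ge1$ is chosen below. Until then, implied constants do not depend on $K$. Take $t$ large enough that $\varepsilon\le1$, and define

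$$h(H)=\sum_{F\ne\emptyset}\varepsilon^{J(F)}\min_{j\in F}H_j.$$

Put $\kappa=(1-\rho_0)/(2\lambda)$. Let $\Psi$ be the drift of $h$ plus $\kappa$ times the current rate of marked requests.

*Step 1.* This step has probability $O(t^{-2v-2})$ and raises $h$ by at most $2^MZ_\emptyset$. By Lemma 1(a), an event $E$ of probability at most $q$ satisfies

$$\mathbb E_i[Z_\emptyset;E]\le\int_0^\infty\min\{q,O(x^{-2})\}\,dx=O(\sqrt q).$$

So step 1 contributes $O(t^{-v-1})$ to $\Psi$ in every state. We treat the remaining contributions in two cases.

*Overloaded $B$.* For each $F$, fix a server attaining $\min_{j\in F}H_j$. An arrival raises the minimum by at most that server's increment.

If $F\subseteq B$, the minimum decreases at unit rate between arrivals, and step 2 raises it at mean rate at most $\rho_0$. All these terms have negative drift, and the term $F=B$ has coefficient one.

If $F\not\subseteq B$, the minimizing server lies outside $B$. Its counter $H_j$ receives only chunks longer than $\theta$, which bring work at mean rate $O(1/t)$. Thus, for large $t$,

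$$\Psi\le-(1-\rho_0)+\kappa\lambda+O(1/t)<0.$$

*Tolerable $B$.* Between arrivals, $h$ decreases at rate at least $\varepsilon^{J(B)}\mathbf 1\{B\ne\emptyset\}$. In step 3 we have $Z_B\le\theta$. By Lemma 1(b), that step leaves $H$ unchanged for large $t$.

For step 4, fix a forcing pair $(i,T)$ and its response $A$, and write $\Delta=d_i(T)\ge2$. Only terms with $F\subseteq B_A$ can change, and their coefficients are at most $\varepsilon^{J(B_A)}$. Let $E$ be the event that step 4 is applied to this pair. For every $j\in S_i$, Assumption 1 gives

$$\mathbb E_i[X_j;E]\le C_0\theta^{-\Delta}\Big(\theta+\int_\theta^{t^{2v+2}}(\theta/x)^{d_{ij}}dx\Big)=O(\ell t^{1-\Delta}).$$

Since $\Delta\ge2$, we have $\ell t^{1-\Delta}\le\varepsilon^{\Delta-1}/K$. By (5), the pair contributes $O(\varepsilon^{J(B)}/K)$ to the drift. If its requests are marked, then $\Delta\ge J(B)$, so their rate $O(t^{-\Delta})$ obeys the same bound.

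There are finitely many pairs. Choosing $K$ large and then $t$ large gives

$$\Psi\le\varepsilon^{J(B)}\big(\tfrac12-\mathbf 1\{B\ne\emptyset\}\big).$$

Hence $\Psi\le\varepsilon^{J(\emptyset)}/2$ in every state. Since $h$ starts at zero and stays nonnegative, Dynkin's formula bounds the marked rate by $\varepsilon^{J(\emptyset)}/(2\kappa)$. ∎

The drift of $h$ is negative whenever $B\ne\emptyset$. Thus $H$ returns to zero in finite mean time, and the algorithm never leaves a server permanently blocked.

**Proof of Theorem 1.** For (a), apply Lemma 3 with $B=\emptyset$ to consecutive windows of length $G_\emptyset t$.

For (b), take $J=V$ in Lemma 5. Lemma 2 gives monotonicity and $u(B,T,A)\le V(B_A)$, so (3) implies (5). If step 4 uses a server in $B$, its maximal payoff is at most $1$. Then $V(B)\le d_i(T)$, and the request is marked. Step 3 never uses $B$.

Every late request is therefore marked, or finds a server $j\notin B$ with $W_j=U_j>t$. Lemmas 4 and 5 complete the proof. ∎

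**Proof of Corollary 1.** (a) Download time is at least the queuing delay and at least $Z_\emptyset$. This gives the lower bound.

For the upper bound, take $J(\emptyset)=\min\{v,\delta\}$ and $J(B)=\min\{V(B),1\}$ for $B\ne\emptyset$. Condition (5) holds at nonempty sets because $d_i(T)\ge2$. At $\emptyset$ it follows from (3) and $\delta\le d_i(T)$. All requests in step 4 are now marked. An unmarked request avoids $B$ and has service times at most $\theta\le t$. By Lemmas 4 and 5, the fraction of download times above $2t$ is $O((\ell/t)^{\min\{v,\delta\}})$.

(b) Assumption 2 and Lemma 1(a) give $\delta\ge2$. If $\delta\ge3$, the rule $R_\emptyset$ produces stable M/G/1 queues with service tails $O(x^{-3})$. Their mean workloads are finite by the Pollaczek–Khinchin formula, and their sum bounds the mean queuing delay.

If $\delta=2$, take a forcing pair $(i,T)$ of weight $2$. Every response $A$ meets $T$. The pair $(i,T\setminus A)$ is then forcing at $A\cap T$ and has weight at most $1$. So $A\cap T$ is overloaded, and $v=1$. Every scheduler has $\phi^-(t)\ge c/t$ for all large $t$. Integrating over $t$ and applying Fatou's lemma shows that its mean delay is infinite. ∎

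## Appendix B: Proof of Theorem 2

If $|B\cap S_i|=b\le a$, the least forcing weight for file $i$ is $d(a-b+1)$. Lemma 1(a) now gives $r\le a+1$ and the light-traffic values of $r$. In the exchangeable case, $\rho(B)$ depends only on $|B|$, so a threshold $r$ exists.

Write $e(b)=d(a-b)-1$. For a forcing pair at a tolerable set, put

$$b=|B\cap S_i|,\qquad m=k-|S_i\setminus(B\cup T)|.$$

The possible values of $m$ are $1,\dots,k$. We have $|T|=a-b+m$, so $d_i(T)-1=e(b)+dm$. Every response contains at least $m$ servers of $B\cup T$. Some response avoids $B$ and uses exactly $m$ servers of $T$. If $b\ge1$, some response meets $B$ and uses exactly $\max\{0,m-b\}$ servers of $T$.

First consider the game with one file, in which sets of size below $r$ are tolerable. Let $f(s)$ be its value at a set of size $s<r$. Lemma 2 applies, since its proof uses only that tolerable sets are closed under subsets and have forcing weights at least $2$. So $f$ is nonincreasing and at least $1$. The responses above give

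$$f(s)=\min_{1\le m\le k}\{e(s)+dm+g(s,m)\},\qquad g(s,m)=\begin{cases}f(s+m)&s+m<r,\\ \mathbf 1\{m<r\}&s+m\ge r.\end{cases}\tag{6}$$

For a general placement, we prove by downward induction that $V(B)=f(s)$, where $s=\max_i|B\cap S_i|<r$.

For the upper bound, choose a file with $b=s$ and an optimal $m$ in (6). A response avoiding $B$ raises $s$ by at least $m$. A response meeting $B$ has payoff at most $1$, and payoff $0$ if $m\ge r$. So every payoff is at most $g(s,m)$.

For the lower bound, consider any forcing pair. It has $b\le s$, so $e(b)\ge e(s)$. There are three cases.

- If $s+m<r$, blocking exactly $m$ new servers gives payoff at least $f(s+m)$.
- If $s+m\ge r$ and $b<s$, then $e(b)\ge e(s)+1\ge e(s)+g(s,m)$.
- If $s+m\ge r$ and $b=s$, only $m<r$ needs checking. Then $s\ge1$. A response meeting $B$ leaves at most $\max\{s,m\}<r$ servers of any file blocked, so it has payoff $1$.

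This completes the induction, and $v=f(0)$.

Now unroll (6). Removing an overshoot beyond $r$ saves at least $d$ and increases the final indicator by at most $1$. Therefore

$$v=dr+\min\Big\{\sum_{l=0}^{q-1}e(s_l)+\mathbf 1\{q\ge2\}\Big\},$$

where the minimum is over integer paths $0=s_0<\dots<s_q=r$ with steps at most $k$. The function $e$ is decreasing, is nonnegative below $a$, and has $e(a)=-1$.

If $r\le a$, then $q\ge\lceil r/k\rceil$ and $s_l\le lk$, so taking the longest possible steps is optimal. This gives the first formula.

If $r=a+1$, the points below $a$ contribute at least $\sum_{0\le l<a/k}e(lk)$. The term $e(a)=-1$ can occur only when $q\ge2$, and the indicator then cancels it. Equality holds for the path that visits the multiples of $k$ below $a$, then $a$, then $a+1$. This gives the second formula. ∎

## Appendix C: Proof of Proposition 1

By Lemma 1(a), the tolerable sets are $\emptyset$, the singletons, $\{2,3\}$ and $\{2,4\}$. We evaluate (3).

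- At $\{2,3\}$ and at $\{2,4\}$, the three files give $5$, $2$ and $2$. Both sets have value $2$.
- At $\{2\}$, file 1 gives $5$, file 2 gives $3+2=5$, and file 3 gives at least $13$. So $V(\{2\})=5$.
- File 1 with $T=\{2\}$ gives $V(\{1\})\le2$. File 3 with $T=\{1\}$ gives $V(\{3\}),V(\{4\})\le2$.
- At $\emptyset$, file 1 gives $6+5=11$, and the other files give at least $13$.

Hence $v=11$.

Suppose that one scheduler has $\phi^+(t)=O(t^{-\beta})$. For large $z$, put $x=z^{9/8}$. Charge $z^\beta$ for each $z$-late request, and a further $x^\beta$ for each $x$-late request. The long-run expected charge per unit time is then bounded independently of $z$.

Let $G$ be the largest constant $G_B$ in Lemma 3. Divide time into intervals of length $(G+1)x$. In the first $x$ time units of each interval, place $\Theta(x/z)$ disjoint slots of length $(G+1)z$.

A slot is *primed* if its first $z$ time units contain a request for file 1 with both service times above $(G+3)z$. This has probability $\Theta(z^{-6})$. A primed slot is *hit* if its next $z$ time units contain a request for file 2 with $X_3,X_4>(G+2)x$. The conditional probability of this is $\Theta(zx^{-4})$.

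An interval contains a hit with probability $O(z^{-6}x^{-3})$, which is below $1/2$ for large $z$. By independence, each slot therefore has probability $\Omega(z^{-6})$ of being primed with no earlier hit in its interval. Condition on this event and on the history up to time $z$ within the slot. Server 1 or server 2 then has workload at least $(G+2)z$.

If server 1 does, Lemma 3 gives $\Omega(z^{-1})$ expected $z$-late requests in the slot.

Otherwise server 2 does, and the slot is hit with probability $\Omega(zx^{-4})$. Consider the first request causing the hit. If it joins server 2, it is $z$-late. If it joins server 3 or 4, Lemma 3 with deadline $x$ gives $\Omega(x^{-1})$ expected $x$-late requests in the interval.

No charge is counted twice, because the slots are disjoint and only the first hit of each interval is used. The expected charge per unit time is therefore at least a constant times

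$$\min\{z^{\beta-8},\ z^{\beta-6}x^{-4},\ z^{-6}x^{\beta-5}\}=\min\{z^{\beta-8},\ z^{\beta-10.5},\ z^{(9\beta-93)/8}\}.$$

For $\beta>10.5$ this tends to infinity with $z$, a contradiction. ∎

## References

[1] S. T. Thomdapu and K. Rajawat, "Optimizing QoS for erasure-coded wireless data centers," arXiv:2102.01914, 2021.

[2] Y. Xiang, T. Lan, V. Aggarwal, and Y.-F. R. Chen, "Joint latency and cost optimization for erasure-coded data center storage," *IEEE/ACM Trans. Netw.*, vol. 24, no. 4, 2016.

[3] V. Aggarwal and T. Lan, "Tail index for a distributed storage system with Pareto file size distribution," arXiv:1607.06044, 2016.

[4] S. Foss and D. Korshunov, "On large delays in multi-server queues with heavy tails," *Math. Oper. Res.*, vol. 37, no. 2, 2012.

[5] Y. Raaijmakers, S. Borst, and O. Boxma, "Fork-join and redundancy systems with heavy-tailed job sizes," arXiv:2105.13738, 2021.

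[6] Z. Li, M. Harchol-Balter, and A. Scheller-Wolf, "SPLIT: SymPathy for Large jobs Improves Tail latency," arXiv:2605.13749, 2026.

[7] Z. Li, M. Harchol-Balter, and A. Scheller-Wolf, "DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes," arXiv:2610.17329, 2026.

[8] B. Chen, J. Blanchet, C.-H. Rhee, and B. Zwart, "Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes," *Math. Oper. Res.*, vol. 44, no. 3, 2019.

[9] A. Sharifnassab and J. N. Tsitsiklis, "Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic," arXiv:2111.07420, 2021.

[10] J. Blanchet and K. Murthy, "Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes," arXiv:1502.04431, 2015.
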